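\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Pinf}{\mathcal{P}_{\infty}^{**}}
\newcommand{\Pone}{\mathcal{P}_{1}^{**}}
\newcommand{\Ptwo}{\mathcal{P}_{2}^{**}}
\newcommand{\wcl}[1]{\overline{#1}^{\,w^{**}}}

\title{Biconjugate relaxation in infinite convex programming:\\
how far the continuity condition can be weakened}
\author{Claude}
\date{Autonomous unpublished manuscript}

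\begin{document}
\maketitle

\begin{abstract}
Correa, Hantoute and L\'opez proved that a convex program with countably many
constraints in a Banach space $X$ has no gap with a reinforced biconjugate
relaxation, under the Slater condition and a continuity condition on the
supremum $f$ of the constraints. For Slater programs with finite continuous
convex data, we determine how far the condition on $f$ can be weakened in two
directions. First, let $X$ be separable and nonreflexive, and let $Y$ be a
Banach space, continuously and densely embedded in $X$, whose unit ball is
closed in $X$. For programs with $\dom f\subset Y$, continuity of $f$ in the
norm of $Y$ guarantees a zero gap if and only if $Y$ contains no copy of
$\ell_\infty$. Second, in every nonreflexive $X$ we characterize the closed
bounded convex sets on which an upper bound for $f$ guarantees a zero gap. The
condition $\aff(\dom f)=X$ is sufficient if and only if $X$ contains no
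complemented copy of $\ell_1$. Whenever one of these criteria fails, we
construct a linear program with finite value whose reinforced relaxation is
unbounded below.
\end{abstract}

\noindent\textbf{Keywords:} Infinite optimization, biconjugate relaxation,
supremum function, qualification conditions, nonreflexive Banach spaces

\smallskip
\noindent\textbf{MSC Classification:} 90C25, 90C48, 46B10, 46N10

\section{Introduction}

Passing to the bidual is a standard way of recovering compactness in a convex
problem posed in a nonreflexive Banach space. The relaxed problem is most useful
when it has the same optimal value as the original one. With infinitely many
constraints, this may fail even for very regular data.

Let $f_k$, $k\ge0$, be proper lower semicontinuous convex functions on a real
Banach space $X$, and consider the program
\[
(\PP)\qquad \inf\ f_0(x)\quad\text{s.t.}\quad f_k(x)\le0,\ k\ge1,\quad x\in X,
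\]
with optimal value $v(\PP)$. Put
\[
f:=\sup_{k\ge1}f_k,\qquad f_\infty:=\limsup_{k\to\infty}f_k .
\]
The \emph{Slater condition} asks for a point of $\dom f_0$ at which $f<0$.
Replacing every $f_k$ by its biconjugate gives a problem $(\PP^{**})$ in
$X^{**}$. Correa, Hantoute and L\'opez \cite{CHL} showed that $v(\PP^{**})$ can
be smaller than $v(\PP)$, and they proposed the reinforced relaxation
\[
(\Pinf)\qquad
\left\{
\begin{array}{l}
\inf\ f_0^{**}(z)\\
\text{s.t. } f_k^{**}(z)\le0,\ k\ge1,\\
\phantom{\text{s.t. }} f_\infty^{**}(z)\le0,\quad z\in\wcl{\dom f}.
\end{array}
\right.
\]
Their main result \cite[Theorem 6]{CHL} is that $v(\Pinf)=v(\PP)$ if the Slater
condition holds and $f$ is finite and continuous at some point of $\dom f_0$.

These two hypotheses force the feasible set to have interior points. They
exclude, for instance, sign constraints in $c_0$ and bounds on a derivative in
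$C[0,1]$. The gaps exhibited in \cite{CHL} concern only $(\PP^{**})$, so they do
not tell how much continuity the reinforced relaxation needs. We answer this
question for two natural weakenings. In the summary below, the Slater condition
is assumed and each $f_k$, $k\ge0$, is finite and continuous.

The first weakening is to measure continuity in the stronger norm of a Banach
space $Y\subset X$ containing $\dom f$. We prove that this suffices whenever $Y$
contains no copy of $\ell_\infty$. Conversely, suppose that $X$ is separable and
nonreflexive, $Y$ is dense, and its unit ball is closed in $X$. If $Y$ contains
$\ell_\infty$, we construct a linear program such that $\dom f=Y$, $f$ is
Lipschitz on $Y$, and
\begin{equation}\label{gap}
v(\Pinf)=-\infty<v(\PP).
\end{equation}
Thus, in $L_1[0,1]$, continuity in the norm of $L_p$ is enough for every finite
$p$, but not for $p=\infty$. Theorem \ref{mainA} gives the criterion without
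separability or density.

The second weakening starts from the fact that $f$ is continuous somewhere
exactly when it is bounded above on a ball. Theorem \ref{mainB} describes all
closed bounded convex sets that can replace the ball in a nonreflexive space.
They are the sets whose span has finite codimension and whose image under every
operator onto $\ell_1$ is unbounded below in the coordinatewise order. The same
arguments show that $\aff(\dom f)=X$ is a sufficient qualification exactly when
$X$ has no complemented copy of $\ell_1$. This covers $c_0$, $C(K)$ and
$L_\infty$. Both theorems also settle the corresponding questions for the two
variants of $(\Pinf)$ in \cite[Corollary 7]{CHL}.

Biconjugates of finite maxima were studied in \cite{BW,FS,Za08}. For countable
suprema the closest work is \cite{CHL}, and like that paper we use the
multipliers of Hantoute, Kruger and L\'opez \cite{HKL}. Our Banach space tools
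are classical: two results of Rosenthal \cite{Ro}, the link between weak$^*$
unconditionally convergent series and complemented copies of $\ell_1$ found by
Bessaga and Pe{\l}czy\'nski \cite{BP}, and sequences of the type used by James
\cite{Ja} to detect the lack of weak compactness.

Section \ref{s2} fixes the notation and the tools. Sections \ref{s3} and
\ref{s4} prove the sufficient conditions, and Section \ref{s5} constructs the
programs with a gap. Section \ref{s6} combines them into the characterizations,
and Section \ref{s7} lists the conclusions.

\section{Notation and preliminary results}\label{s2}

We write $B_X$ for the closed unit ball of $X$, regard $X$ as a subspace of
$X^{**}$, and denote the topology $\sigma(X^{**},X^*)$ by $w^{**}$. Operators
are linear and bounded, and copies are isomorphic copies. The class
$\Gamma_0(X)$ consists of the proper, convex, lower semicontinuous (lsc)
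functions. For $g:X\to[-\infty,+\infty]$ we put
$[g<\gamma]:=\{x\in X:g(x)<\gamma\}$, define $[g\le\gamma]$ likewise, and set
$\dom g:=[g<+\infty]$. The indicator function of $A$ is $\mathrm I_A$.

A continuous affine function on $X$, in particular an element of $X^*$, is
identified with its $w^{**}$-continuous extension to $X^{**}$. Then $g^{**}$ is
the supremum on $X^{**}$ of the continuous affine minorants of $g$. If
$g\in\Gamma_0(X)$, we have $g^{**}=g$ on $X$ and
$\dom g^{**}\subset\wcl{\dom g}$. We refer to \cite{Za02} for standard convex
analysis.

The function $f_\infty$ is convex, but it may be improper and need not be lsc.
For every convex $g:X\to[-\infty,+\infty]$ and $\gamma\in\R$,
\begin{equation}\label{level}
z\in\wcl{\dom g},\quad g^{**}(z)<\gamma\quad\Longrightarrow\quad
z\in\wcl{[g<\gamma]}.
\end{equation}
Indeed, let $g^{**}(z)<\gamma'<\gamma$. If the conclusion fails, then
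$(z,\gamma')$ is outside the closure of $\epi g$. So there are $x^*\in X^*$,
$s\ge0$ and $\beta$ with $x^*(x)-sr\le\beta<x^*(z)-s\gamma'$ for all
$(x,r)\in\epi g$. The case $s=0$ contradicts $z\in\wcl{\dom g}$, and the case
$s>0$ contradicts $g^{**}(z)<\gamma'$.

If $A,U\subset X$ are convex and $A$ meets the interior of $U$, the
Moreau--Rockafellar formula for $(\mathrm I_A+\mathrm I_U)^*$ gives
\begin{equation}\label{inter}
\wcl{A\cap U}=\wcl{A}\cap\wcl{U}.
\end{equation}
With a nonempty closed bounded convex set $C\subset X$ we associate the operator
\[
A_C:\ell_1(C)\to X,\qquad A_Ct:=\sum_{c\in C}t_c\,c .
\]
Since $A_Ct\in\|t\|C$ for $t\ge0$, its range is $\spn C$. Also,
$\|A_C^*x^*\|=\sup_C|x^*|$.

We use the following two results of Rosenthal \cite[Section 1]{Ro}, in which
$e_n$ is the $n$th unit sequence.
\begin{itemize}
\item[(R1)] If $m_{ni}\ge0$, $\sup_n\sum_im_{ni}<\infty$ and $\varepsilon>0$,
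there is an infinite $N\subset\N$ such that
$\sum_{i\in N\setminus\{n\}}m_{ni}\le\varepsilon$ for all $n\in N$.
\item[(R2)] If an operator $T$ from $\ell_\infty$ into a Banach space satisfies
$\inf_n\|Te_n\|>0$, then its restriction to $\ell_\infty(N)$ is an isomorphic
embedding for some infinite $N\subset\N$.
\end{itemize}

\begin{defi}
The program $(\PP)$ is \emph{standard} if it satisfies the Slater condition and
all the $f_k$, $k\ge0$, are finite, convex and continuous on $X$. It is
\emph{linear} if all the $f_k$ are continuous affine functions.
\end{defi}

Throughout, $f$ is assumed to be proper. The feasible set of $(\Pinf)$ is
$\{z:\varphi(z)\le0\}$, where
\[
\varphi:=\max\Big\{\sup_{k\ge1}f_k^{**},\ f_\infty^{**}\Big\}
+\mathrm I_{\wcl{\dom f}} .
\]
We always have $-\infty<\varphi\le f^{**}$ on $X^{**}$, and
$\varphi=f=f^{**}$ on $X$. The identity $\varphi=f^{**}$ is stated in
\cite[Theorem 9]{CHL} for $f$ continuous somewhere.

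The two variants of $(\Pinf)$ also minimize $f_0^{**}$, under the constraints
\[
\begin{array}{ll}
(\Pone):& \varphi(z)\le0,\quad z\in\dom f^{**};\\[3pt]
(\Ptwo):& f_k^{**}(z)\le0,\ k\ge1,\quad z\in\wcl{\dom\sum_{k\ge1}f_k^+}.
\end{array}
\]
Here $f_k^+:=\max\{f_k,0\}$. Since
$[f\le0]\subset\dom\sum_kf_k^+\subset\dom f\cap[f_\infty\le0]$, we have
\begin{equation}\label{order}
v(\PP^{**})\le v(\Pinf)\le v(\PP_i^{**})\le v(\PP),\qquad i=1,2.
\end{equation}

The first lemma is a form of \cite[Proposition 3.1]{HKL}. We include a proof to
fix the treatment of infinite values.

\begin{lem}\label{mult}
Let $a\le f$ be a continuous affine function. There are $\lambda_k\ge0$,
$k\in\N\cup\{\infty\}$, with sum $1$, such that
\[
a(x)\le\sum_{k\in\N}\lambda_kf_k(x)+\lambda_\infty f_\infty(x)
\qquad\text{for all }x\in\dom f,
\]
terms with zero coefficient being omitted. In particular, the series converges
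on $\dom f$, and $f_\infty$ is finite there if $\lambda_\infty>0$.
\end{lem}

\begin{proof}
Let $A$ be the set of $u\in\ell_\infty$ for which some $x\in\dom f$ satisfies
$u_k\ge f_k(x)-a(x)$ for all $k$. It is nonempty, convex and disjoint from the
open cone $\{u:\sup_ku_k<0\}$. Hence there is a positive $\mu\in\ell_\infty^*$
with $\mu(1,1,\dots)=1$ and $\mu\ge0$ on $A$. Put $\lambda_k:=\mu(e_k)$ and
$\lambda_\infty:=1-\sum_{k\in\N}\lambda_k$.

Fix $x\in\dom f$ and a real $s>f_\infty(x)$. For large $n$, subtracting $a(x)$
from each entry of $(f_1(x),\dots,f_n(x),s,s,\dots)$ gives an element of $A$. So
\[
a(x)\le\sum_{k\le n}\lambda_kf_k(x)+\Big(1-\sum_{k\le n}\lambda_k\Big)s .
\]
The series has a sum in $[-\infty,+\infty)$ because $f_k(x)\le f(x)$. Let
$n\to\infty$ and then $s\downarrow f_\infty(x)$.
\end{proof}

The second lemma passes from the biconjugate formula to optimal values. Its
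hypotheses hold for every standard program.

\begin{lem}\label{values}
Assume the Slater condition and $\R_+(\dom f_0-\dom f)=X$. If $\varphi=f^{**}$
on $\dom f^{**}$, then $v(\Pone)=v(\PP)$. If $\varphi=f^{**}$ on $X^{**}$, then
also $v(\Pinf)=v(\Ptwo)=v(\PP)$.
\end{lem}

\begin{proof}
By \eqref{order}, we may suppose that $v:=v(\PP)$ is finite, and it suffices to
show that $f^{**}(z)\le0$ implies $f_0^{**}(z)\ge v$. The Slater condition gives
a multiplier $\mu\ge0$ with $f_0+\mu f\ge v$ on $\dom f$. Hence
$f_0+(\mu+1)f^+\ge v$ on $X$. Fenchel duality holds with dual attainment for two
functions of $\Gamma_0(X)$ whose domains have an absorbing difference
\cite{AB}. It provides a continuous affine $a$ with
\[
v-f_0\le a\le(\mu+1)f^+ .
\]
If $f^{**}(z)\le0$, then \eqref{level} gives $a(z)\le(\mu+1)\varepsilon$ for
every $\varepsilon>0$. Therefore $f_0^{**}(z)\ge v-a(z)\ge v$.
\end{proof}

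\section{Relaxation theory in a stronger norm}\label{s3}

We write $Y\hookrightarrow X$ when $Y$ is a linear subspace of $X$ with a
complete norm $\|\cdot\|_Y$ for which the inclusion is continuous. The symbol
$\|\cdot\|$ keeps denoting the norm of $X$.

\begin{defi}
Let $Y\hookrightarrow X$. The function $f$ is \emph{$Y$-regular} if
$\dom f\subset Y$ and $f$ is bounded above on $\dom f\cap(x_0+rB_Y)$ for some
$x_0\in\dom f$ and $r>0$.
\end{defi}

When $\dom f\subset Y$, this holds if $f|_Y$ is finite and
$\|\cdot\|_Y$-continuous at some point. By Baire's theorem, it also holds if
$\dom f$ is closed in $Y$.

\begin{rem}
Suppose that $0$ is in the relative algebraic interior of $\dom f$. Then $f$ is
$Y$-regular for $Y:=\spn(\dom f)$, normed by the gauge of the closed bounded
set $\{x\in B_X:f(\pm x)\le f(0)+1\}$. So this section also covers
qualification conditions of relative interior type.
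\end{rem}

\begin{defi}
Let $Y\hookrightarrow X$.
\begin{itemize}
\item[(i)] A \emph{cube} in $Y$ is a sequence $(y_n)\subset Y$ such that
$\sum_n\|y_n\|<\infty$, $\inf_n\|y_n\|_Y>0$, and $\sum_nt_ny_n\in Y$ for every
$t\in\ell_\infty$. The sum is taken in $X$.
\item[(ii)] A sequence $(g_j)\subset X^*$ \emph{describes} $Y$ if $Y=\dom q$,
where $q:=\sup_j|g_j|$. We then call $Y$ \emph{countably described}.
\end{itemize}
\end{defi}

In (ii), $\|\cdot\|+q$ is a complete norm on $Y$. By the closed graph theorem,
it is equivalent to $\|\cdot\|_Y$. If $X$ is separable and $B_Y$ is closed in
$X$, then $Y$ is countably described, since the Hahn--Banach and Lindel\"of
theorems represent $B_Y$ as $\bigcap_j[|g_j|\le1]$.

\begin{lem}\label{cube}
If $(y_n)$ is a cube in $Y$, then $t\mapsto\sum_nt_ny_n$ is bounded from
$\ell_\infty$ into $Y$, and $Y$ contains a copy of $\ell_\infty$. Conversely, if
$Y$ is countably described and contains a copy of $\ell_\infty$, while $X$ does
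not, then $Y$ has a cube.
\end{lem}

\begin{proof}
The first assertion follows from the closed graph theorem and (R2). For the
second, let $T:\ell_\infty\to Y$ be an embedding. Applying (R2) to $T$ as an
operator into $X$, we get $\liminf_n\|Te_n\|=0$. Take a subsequence $(y_n)$ of
$(Te_n)$ with $\sum_n\|y_n\|<\infty$. For $t\in\ell_\infty$, the partial sums of
$\sum_nt_ny_n$ are bounded in $Y$. As $q$ is lsc on $X$, the sum belongs to
$\dom q=Y$.
\end{proof}

Cubes will be produced by the following instance of the classical gliding hump
argument.

\begin{lem}\label{hump}
Let $p_k:X\to[0,+\infty)$ be continuous and sublinear, $p:=\sup_kp_k$ and
$p_\infty:=\limsup_kp_k$. Suppose that $\|y_n\|\to0$, $p(y_n)\le1$ and
$p_\infty(y_n)\to0$. Then, after passing to a subsequence,
$\sum_n\|y_n\|<\infty$ and $p(\sum_nt_ny_n)\le2$ for all $t\in[0,1]^{\N}$.
\end{lem}

\begin{proof}
We choose the subsequence and integers $0=k_0<k_1<\cdots$ inductively. Given
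$k_{n-1}$, take a later term, relabelled $y_n$, with $\|y_n\|\le2^{-n}$,
$p_\infty(y_n)<2^{-n}$ and $p_k(y_n)\le2^{-n}$ for $k\le k_{n-1}$. Then take
$k_n>k_{n-1}$ with $p_k(y_n)\le2^{-n}$ for $k>k_n$. Each $k$ lies in exactly one
interval $(k_{n-1},k_n]$. Hence
$p_k(\sum_nt_ny_n)\le\sum_np_k(y_n)\le1+\sum_n2^{-n}=2$.
\end{proof}

We can now prove the sufficient condition of this section.

\begin{theo}\label{posA}
Let the $f_k$, $k\ge1$, be finite, convex and continuous, and let $f$ be
$Y$-regular. If $Y$ has no cube, in particular if $Y$ contains no copy of
$\ell_\infty$, then $\varphi=f^{**}$.
\end{theo}

\begin{proof}
After a translation, $0\in\dom f$ and $f\le\beta$ on $\dom f\cap rB_Y$ for some
$\beta,r>0$. Fix $z\in X^{**}\setminus X$ and a real $\gamma>\varphi(z)$. We
must show that $f^{**}(z)\le\gamma$. Subtract from every $f_k$ a continuous
affine function $a$ with $a(0)=f(0)+1$ and $a(z)=\gamma$. This preserves the
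hypotheses, with a new $\beta$. So we may assume that
\[
f(0)=-1,\qquad\varphi(z)<0=\gamma .
\]

Let $p_k$ be the gauge of $[f_k\le0]$, which is a closed convex neighborhood of
$0$, and define $p$ and $p_\infty$ as in Lemma \ref{hump}. Then
$[p\le1]=[f\le0]$, and so $\dom p\subset Y$. Put
\[
S:=[f_\infty<0]\cap\|z\|B_X .
\]
A point $x\in S$ violates only finitely many constraints. Hence $x\in\dom f$,
$p(x)<\infty$ and $p_\infty(x)\le1$.

We claim that $M:=\sup_Sp$ is finite. Otherwise, take $x_n\in S$ with
$p(x_n)\to\infty$ and $p(x_n)\ge L:=2(\beta+1)$. The vectors $y_n:=x_n/p(x_n)$
satisfy
\[
\|y_n\|\to0,\qquad p(y_n)=1,\qquad p_\infty(y_n)\to0,
\]
and $Ly_n\in[0,x_n]\subset\dom f$. If $\|Ly_n\|_Y\le r$, convexity would give
\[
f(2y_n)\le\frac{f(Ly_n)+\beta f(0)}{\beta+1}\le0,
\]
contrary to $p(2y_n)=2$. Thus $\|y_n\|_Y>r/L$ for all $n$. For the subsequence
given by Lemma \ref{hump}, every sum $\sum_nt_ny_n$ with $t\in\ell_\infty$ lies
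in $\dom p-\dom p\subset Y$. This subsequence is a cube, a contradiction.

By \eqref{level}, $z\in\wcl{[f_k<0]}$ for every $k\in\N\cup\{\infty\}$. By
Goldstine's theorem, $z\in\wcl{\|z\|B_X}$. The origin belongs to $[f_\infty<0]$
and is interior to the ball and to each $[f_k<0]$, $k\in\N$. Repeated use of
\eqref{inter} therefore gives
\[
z\in\wcl{S_n},\qquad S_n:=S\cap\bigcap_{k\le n}[f_k<0],\qquad n\ge1 .
\]
Now let $x^*\in X^*$ satisfy $x^*\le1$ on $[f\le0]$, that is, $x^*\le p$. Lemma
\ref{mult}, applied to the $p_k$, gives multipliers, independent of $n$, such
that
\[
x^*(x)\le\sum_{k\in\N}\lambda_kp_k(x)+\lambda_\infty p_\infty(x)
\le1+M\sum_{n<k<\infty}\lambda_k\qquad\text{for all }x\in S_n .
\]
The same bound holds at $z$, and letting $n\to\infty$ yields $x^*(z)\le1$. By
the bipolar theorem, $z\in\wcl{[f\le0]}$. Hence $f^{**}(z)\le0$.
\end{proof}

Weak compactness provides a second, more elementary, reason for a zero gap.

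\begin{prop}\label{wc}
Let $\dom f\subset Y\hookrightarrow X$. If the closure of $Y$ in $X$ is
reflexive, then $\varphi=f^{**}$. If $B_Y$ is relatively weakly compact in $X$,
then $\varphi=f^{**}$ on $\dom f^{**}$.
\end{prop}

\begin{proof}
Recall that $\varphi=f^{**}$ on $X$. In the first case,
$\dom\varphi\subset\wcl{\dom f}\subset X$. In the second, let
$z\in\dom f^{**}$. By \eqref{level} and \eqref{inter}, $z\in\wcl{C}$, where
$C:=[f\le\gamma]\cap RB_X$ and $\gamma,R$ are large. The operator $A_C$ takes
its values in $Y$, so it is bounded into $Y$ by the closed graph theorem. Thus
$C$ is bounded in $Y$, hence weakly compact in $X$, and $z\in X$.
\end{proof}

\section{Spanning-domain setting}\label{s4}

In this section $f$ is bounded above on a set that may have empty interior but
spans $X$, or a subspace of finite codimension.

\begin{defi}
A set $C\subset X$ is \emph{$\ell_1$-minorized} if there are a surjective
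operator $Q:X\to\ell_1$ and $u\in\ell_1$ such that $(Qx)_k\ge u_k$ for all
$x\in C$ and $k\ge1$.
\end{defi}

This property is invariant under translations and passes to subsets. By the open
mapping theorem, no ball has it. By the lifting property of $\ell_1$, an
operator from $X$ onto $\ell_1$ exists exactly when $X$ has a complemented copy
of $\ell_1$.

The next lemma combines the algebraic sandwich theorem with the usual argument
for the continuity of positive functionals.

\begin{lem}\label{sand}
Let $C$ be closed, bounded and convex, with $0\in C$ and $\spn C=X$. Let
$g_1,g_2:X\to\R\cup\{+\infty\}$ be convex and finite on $C$, with
$g_1+g_2\ge0$ and $\sup_Cg_1<\infty$. Then $-g_2\le b\le g_1$ for some
continuous affine function $b$.
\end{lem}

\begin{proof}
The operator $A_C$ is onto and maps the unit ball into $C-C$. So $C-C$ is a
neighborhood of $0$. The convex function
$\psi(u):=\inf_x\{g_1(x+u)+g_2(x)\}$ satisfies $\psi(0)\ge0$ and
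$C-C\subset\dom\psi$. By the Hahn--Banach theorem, it has a linear minorant
$\ell$. Then $b:=\ell+\inf_X(g_1-\ell)$ lies between $-g_2$ and $g_1$.

In particular, $\ell$ is bounded above on $C$. Suppose that
$\ell(c_n)\le-4^n$ for some $c_n\in C$, and put $c:=\sum_n2^{-n}c_n$. Then
$c-2^{-n}c_n\in C$ and $\ell(c-2^{-n}c_n)\ge\ell(c)+2^n$ for all $n$, which is
impossible. So $\ell$ is bounded on $C-C$, and $b$ is continuous.
\end{proof}

\begin{theo}\label{posB}
Let $f_k\in\Gamma_0(X)$, $k\ge1$, and let $f$ be bounded above on a closed
bounded convex set $C$ with $\aff C=X$. Then $\varphi=f^{**}$ on $\dom f^{**}$.
If $C$ is not $\ell_1$-minorized, then $\varphi=f^{**}$ on $X^{**}$.
\end{theo}

\begin{proof}
We may assume that $0\in C$. Fix a continuous affine $a\le f$ and a point $z$
with $\varphi(z)<\infty$. We must prove that $a(z)\le\varphi(z)$ in each of the
two cases. Take the multipliers of Lemma \ref{mult}. For $n\ge0$ put
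\[
\varepsilon_n:=\sum_{n<k<\infty}\lambda_k,\qquad
G_n:=\sum_{n<k<\infty}\lambda_kf_k\ \text{ on }\dom f,
\]
and $G_n:=+\infty$ elsewhere. Each $G_n$ is convex and finite on $\dom f$.

If $\lambda_\infty>0$, then $f_\infty$ is finite on $C$, and it is nowhere
$-\infty$. Indeed, any $y\in X$ can be written as $t(c_1-c_2)$ with $t>0$ and
$c_1,c_2\in C$. If $f_\infty(y)=-\infty$, convexity would give the value
$-\infty$ at $(y+tc_2)/(1+t)=tc_1/(1+t)\in C$.

We construct continuous affine functions $b_\infty,b_1,b_2,\dots$ such that
$b_k=0$ if $\lambda_k=0$, $b_k\le\lambda_kf_k$ on $X$ if $\lambda_k>0$, and
\[
r_n:=a-b_\infty-\sum_{1\le k\le n}b_k\le G_n,\qquad n\ge0 .
\]
If $\lambda_\infty>0$, we obtain $b_\infty$ from Lemma \ref{sand} with
$g_1=\lambda_\infty f_\infty$ and $g_2=G_0-a$. If $\lambda_n>0$, we obtain $b_n$
from the same lemma with $g_1=\lambda_nf_n$ and $g_2=G_n-r_{n-1}$. When the
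multiplier is zero, the required inequality already holds. Since
$b_k(z)\le\lambda_k\varphi(z)$ for all $k\in\N\cup\{\infty\}$, we get
\begin{equation}\label{rem}
a(z)\le(1-\varepsilon_n)\varphi(z)+r_n(z),\qquad
r_n\le\varepsilon_nf\ \text{ on }\dom f .
\end{equation}
If $f^{**}(z)<\gamma<\infty$, then \eqref{level} gives
$r_n(z)\le\varepsilon_n\gamma\to0$. This proves the first assertion.

Now assume that $C$ is not $\ell_1$-minorized. For $x\in\dom f$ we have
$b_k(x)\le\lambda_kf(x)$, while
\[
\sum_{1\le k\le n}b_k(x)=r_0(x)-r_n(x)\ge r_0(x)-|f(x)| .
\]
Hence $\sum_k|b_k(x)|<\infty$ on $\dom f$, and therefore on its affine hull $X$.
The linear parts $x_k^*:=b_k-b_k(0)$, $k\in\N$, satisfy
$0\le\sup_Cx_k^*\le\lambda_k\sup_Cf-b_k(0)$. Thus
\begin{equation}\label{wuc}
\sum_k|x_k^*(x)|<\infty\ \text{ for all }x\in X,\qquad
\sum_k\sup_Cx_k^*<\infty .
\end{equation}

We claim that $\sum_kx_k^*$ converges in norm. If not, there are disjoint finite
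intervals $I_n$ such that the functionals $u_n^*:=-\sum_{k\in I_n}x_k^*$ satisfy
$\inf_n\|u_n^*\|>0$. By \eqref{wuc} and the closed graph theorem,
$Qx:=(u_n^*(x))_n$ defines an operator from $X$ into $\ell_1$, and
$Q^*e_n=u_n^*$. By (R2), after passing to a subsequence of the intervals, $Q^*$
is bounded below. Then $Q$ is onto. For $x\in C$,
\[
(Qx)_n\ge-\sum_{k\in I_n}\sup_Cx_k^* ,
\]
and the right-hand side is summable in $n$. So $C$ is $\ell_1$-minorized, a
contradiction.

By the claim, $r_n$ converges pointwise on $X^{**}$ to the extension of a
continuous affine function $r$ on $X$. By \eqref{rem}, $r\le0$ on $\dom f$, and
hence at $z\in\wcl{\dom f}$. Letting $n\to\infty$ in \eqref{rem} gives
$a(z)\le\varphi(z)$.
\end{proof}

When $C$ is a ball, this recovers \cite[Theorem 9]{CHL}. Together with Lemma
\ref{values}, it also recovers \cite[Theorem 6]{CHL} for lsc data.

\begin{cor}\label{codim}
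If the $f_k$, $k\ge1$, are finite and continuous, Theorem \ref{posB} remains
true when $\aff C=X$ is replaced by the assumption that $C$ is nonempty and
$\spn C$ has finite codimension in $X$.
\end{cor}

\begin{proof}
Translate so that $0\in C$. An operator range of finite codimension is closed.
So $\spn C$, and with it $E:=\spn(\dom f)$, is closed and of finite codimension.
Let $C'$ be the closed convex hull of $C$ and finitely many points of $\dom f$,
chosen so that $\spn C'=E$. Then $f$ is bounded above on $C'$. If $C'$ is
$\ell_1$-minorized in $E$, composing with a projection onto $E$ shows that $C$
is $\ell_1$-minorized in $X$.

Apply Theorem \ref{posB} to $C'$ and the restrictions $f_k|_E$, and identify
$E^{**}$ with $\wcl{E}$. Let $g$ be any of $f,f_\infty,f_1,f_2,\dots$. Every
continuous affine minorant of $g|_E$ extends to a continuous affine minorant of
$g$, by the Hahn--Banach theorem. For $f$ and $f_\infty$ this uses
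$\dom f_\infty=\dom f\subset E$, and for $f_k$ it uses continuity. Hence
$(g|_E)^{**}=g^{**}$ on $E^{**}$. Outside $E^{**}$, both $\varphi$ and $f^{**}$
equal $+\infty$.
\end{proof}

\section{The reinforced relaxation is not always enough}\label{s5}

For a linear program, let $V$ be the set of points of $X$ that violate only
finitely many constraints. Since $V\subset\dom\sum_kf_k^+$,
\begin{equation}\label{tail}
z\in\wcl{V},\quad f_k(z)\le0\ \ (k\ge1)\quad\Longrightarrow\quad
z\text{ is feasible for }(\Ptwo)\text{ and }(\Pinf).
\end{equation}
All our gaps come from \eqref{tail}. The first example shows the mechanism.

\begin{exam}
In $X=c_0$, minimize $-x_1$ subject to
\[
\pm2^k(x_k-x_{k+1})-1\le0,\qquad k\ge1 .
\]
The origin is a Slater point. Since $x_1=\sum_k(x_k-x_{k+1})$, we have
$v(\PP)=-1$. The set $V$ contains the finitely supported sequences, so
$\wcl{V}=\ell_\infty$. By \eqref{tail}, every constant sequence is feasible for
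$(\Pinf)$, and $v(\Pinf)=-\infty$. Here $\dom f$, with the norm $f+1$, is
isometric to $\ell_\infty$.
\end{exam}

To obtain such a program with a prescribed domain $Y$, we change a sequence
describing $Y$ twice. The first change creates a direction in the bidual that
the constraints do not detect.

\begin{lem}\label{blind}
Let $Y\hookrightarrow X$ be countably described, with nonreflexive closure in
$X$. There are a sequence $(g_j)$ describing $Y$, a functional $w\in X^*$, and a
$w^{**}$-cluster point $z$ of a sequence $(x_n)\subset Y$, such that
\[
g_j(z)=0\ \ (j\ge1),\qquad w(z)=1,\qquad
|w|\le2\ \text{ on }\ \Big[\sup_j|g_j|\le1\Big].
\]
If $B_Y$ is not relatively weakly compact in $X$, one can take $x_n\in B_Y$.
\end{lem}

\begin{proof}
In Case 1, $B_Y$ is not relatively weakly compact, and we put $B:=B_Y$. In
Case 2 it is, and we put $B:=Y\cap B_X$. In both cases $B$ is bounded and not
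relatively weakly compact in $X$. By Eberlein's theorem, some sequence
$(x_n)\subset B$ has a $w^{**}$-cluster point $z\notin X$. Let $d>0$ be the
distance from $z$ to $X$. Take any sequence $(\tilde g_j)$ describing $Y$, and
put $c_j:=\tilde g_j(z)$.

In Case 1, $(c_j)$ is bounded, and we let $W_j$ be the convex hull of
$\{\pm jx_1,\dots,\pm jx_j\}$. In Case 2, we choose $m_j\ge\max\{1,|c_j|\}$ with
$m_{j+1}\ge2m_j$, and let $W_j$ be the closure of $m_jB_Y$ in $X$. In both
cases $W_j\subset X$ is weakly compact, convex and symmetric. Separating $z$
from the $w^{**}$-compact set $W_j+\frac d2B_{X^{**}}$, we find $b_j\in X^*$
with
\[
b_j(z)=1,\qquad\|b_j\|\le2/d,\qquad|b_j|\le1\ \text{ on }W_j .
\]
Let $b$ be a weak$^*$ cluster point of $(b_j)$. It vanishes at every $x_n$,
hence at $z$, and in Case 2 it vanishes on $Y$. The bounded sequence
$w_j:=b_j-b$ satisfies
\begin{equation}\label{wj}
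w_j(z)=1,\qquad\liminf_j|w_j(x)|=0\ \text{ for every }x\in X .
\end{equation}
In Case 2 we also have $|w_j|\le1/m_j$ on $B_Y$.

Put $w:=w_1$, and let $(g_j)$ enumerate the functionals
\[
\tilde g_j-c_jw_j\quad\text{and}\quad
d_j:=\begin{cases}w_1-w_j&\text{in Case 1,}\\
m_j(w_j-w_{j+1})&\text{in Case 2,}\end{cases}\qquad j\ge1 .
\]
They vanish at $z$ and are uniformly bounded on $B_Y$. Conversely, suppose that
they all have modulus at most $1$ at some $x\in X$. In Case 1, \eqref{wj} gives
$|w_1(x)|\le1$, and so $|w_j(x)|\le2$ for all $j$. In Case 2, telescoping and
\eqref{wj} give $|w_j(x)|\le\sum_{i\ge j}1/m_i\le2/m_j$. In either case
$|w(x)|\le2$ and $(c_jw_j(x))_j$ is bounded. Hence $(\tilde g_j(x))_j$ is
bounded, that is, $x\in Y$. So $(g_j)$ describes $Y$.
\end{proof}

The second change uses a cube to make $V$ large, while altering the supremum
only by a bounded factor.

\begin{lem}\label{triang}
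Let $(g_j)$ describe $Y$, put $q:=\sup_j|g_j|$, and let $(x_n)\subset Y$. If $Y$
has a cube, there are $a_k\in\spn\{g_j:j\ge1\}$, $k\ge1$, and $L\ge1$ such that
\[
L^{-1}q\le\sup_k|a_k|\le Lq\quad\text{on }X,
\]
and every $x_n$ is in the closure in $X$ of the subspace
$V_0:=\{x\in X:a_k(x)=0\text{ for all large }k\}$.
\end{lem}

\begin{proof}
Let $(y_n)$ be a cube. Since $\|y_n\|\to0$ and $\|\cdot\|+q$ is equivalent to
$\|\cdot\|_Y$, we may discard finitely many terms and rescale so that
$q(y_n)>1$. By Lemma \ref{cube}, there is $K_0$ with
$q(\sum_it_iy_i)\le K_0\|t\|_\infty$. Choose a multiple $h_n$ of one of the
$g_j$ such that $h_n(y_n)=1$ and $|h_n|\le q$. Then
$\sum_i|h_n(y_i)|\le K_0$. By (R1), we may pass to a subsequence of the pairs
$(y_n,h_n)$ for which
\[
\sum_{i\ne n}|h_n(y_i)|\le\tfrac16\qquad\text{for all }n .
\]

Let $(u_n)$ be a sequence listing each $x_m$ infinitely often, and choose
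$\varepsilon_n>0$ with $\sum_n\varepsilon_nq(u_n)\le\frac16$. Passing to a
further subsequence of the pairs, we may assume $\|y_n\|\le\varepsilon_n/n$. Put
$v_n:=y_n+\varepsilon_nu_n$ and $K:=K_0+1$. Then
\begin{equation}\label{almost}
\sum_i|h_n(v_i)-\delta_{ni}|\le\tfrac13,\qquad
q\Big(\sum_{i\le n}t_iv_i\Big)\le K\max_{i\le n}|t_i| .
\end{equation}
As $\|v_n/\varepsilon_n-u_n\|\le1/n$, every $x_m$ is in the closure in $X$ of
$\spn\{v_n:n\ge1\}$.

By \eqref{almost}, the matrix $H_n:=(h_i(v_l))_{i,l\le n}$, acting on
$\ell_\infty^n$, is within $1/3$ of the identity. So it is invertible and
$\|H_n^{-1}\|\le3/2$. For $x\in X$ define
\[
\Pi_nx:=\sum_{l\le n}t_lv_l,\quad\text{where }t:=H_n^{-1}(h_i(x))_{i\le n},
\qquad\rho_n(x):=\max_{i\le n}|h_i(x)|,
\]
with $\Pi_0:=0$ and $\rho_0:=0$. Then $\Pi_nv_l=v_l$ for $l\le n$, and
\eqref{almost} gives
\begin{equation}\label{proj}
|h_n(\Pi_{n-1}x)|\le\tfrac12\rho_{n-1}(x),\qquad
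|g_n(\Pi_nx)|\le\tfrac32K\rho_n(x).
\end{equation}
Set
\[
a_{2n-1}:=h_n-h_n\circ\Pi_{n-1},\qquad a_{2n}:=g_n-g_n\circ\Pi_n .
\]
These functionals lie in the span of the $g_j$, and $a_k(v_l)=0$ for $k\ge2l$.
Hence $V_0$ contains every $v_l$, which proves the last assertion.

Let $s:=\sup_k|a_k|$ and $L:=1+3K$. Since $\rho_n\le q$, \eqref{proj} gives
$s\le Lq$. If $s(x)<\infty$, then $|h_n(x)|\le s(x)+\frac12\rho_{n-1}(x)$, and
induction gives $\rho_n(x)\le2s(x)$ for all $n$. Therefore
$|g_n(x)|\le s(x)+\frac32K\rho_n(x)\le Ls(x)$, that is, $q\le Ls$.
\end{proof}

The two lemmas yield the main construction.

\begin{theo}\label{negA}
Let $Y\hookrightarrow X$ be countably described, with nonreflexive closure in
$X$, and suppose that $Y$ has a cube. There is a standard linear program such
that $\dom f=Y$, $f|_Y$ is Lipschitz for $\|\cdot\|_Y$, and
\[
v(\Pinf)=v(\Ptwo)=-\infty<v(\PP).
\]
If $B_Y$ is not relatively weakly compact in $X$, it can be chosen with
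$v(\Pone)=-\infty$ as well.
\end{theo}

\begin{proof}
Take $(g_j)$, $w$, $(x_n)$ and $z$ from Lemma \ref{blind}, and then $(a_k)$, $L$
and $V_0$ from Lemma \ref{triang}. Define
\[
f_0:=w,\qquad f_{2k-1}:=a_k-1,\qquad f_{2k}:=-a_k-1,\qquad k\ge1 .
\]
The function $f=\sup_k|a_k|-1$ has domain $Y$, is Lipschitz there, and satisfies
$f(0)=-1$. A feasible point has $q(x)\le L$, so $v(\PP)\ge-2L$.

Let $t\in\R$. Since $V_0$ is a subspace contained in $V$ and $z\in\wcl{V_0}$, we
have $tz\in\wcl{V}$. Also $a_k(z)=0$, because $a_k$ is a finite linear
combination of the $g_j$. By \eqref{tail}, $tz$ is feasible for $(\Ptwo)$ and
$(\Pinf)$, with objective value $w(tz)=t$. Finally, if $x_n\in B_Y$ for all $n$,
then $f^{**}(tz)\le\sup_nf(tx_n)<\infty$. In that case $tz$ is feasible for
$(\Pone)$ too.
\end{proof}

\begin{cor}\label{thin}
Let $X$ be nonreflexive, and let $C$ be a nonempty closed bounded convex set
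whose span has infinite codimension. There is a standard linear program with $f$
bounded on $C$ and
\[
v(\Pinf)=v(\Pone)=v(\Ptwo)=-\infty<v(\PP).
\]
\end{cor}

\begin{proof}
The operator $A_C^*$ is not bounded below on any closed subspace of finite
codimension in $X^*$. Otherwise it would have closed range and
finite-dimensional kernel, and $\spn C$ would have finite codimension by the
closed range theorem.

Take a sequence in $B_X$ with no weak cluster point in $X$, and let $z$ be one
of its $w^{**}$-cluster points. We construct a subsequence $(x_n)$, vectors
$y_n\in X$ and functionals $g_n\in X^*$ such that, for all $n$ and $i$,
\[
\|y_n\|\le2^{-n},\quad g_n(y_i)=\delta_{ni},\quad g_n(z)=0,\quad
|g_n(x_i)|\le1,\quad\sup_C|g_n|\le1 .
\]
At step $n$, choose a later term $x_n$ with $|g_j(x_n)|\le1$ for $j<n$. This is
possible because $g_j(z)=0$. By the first paragraph, there is a functional $g_n$
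of arbitrarily large norm that vanishes at
$z,x_1,\dots,x_n,y_1,\dots,y_{n-1}$ and satisfies $\sup_C|g_n|\le1$. Pick $u$
with $g_n(u)=1$ and $\|u\|\le2/\|g_n\|$, and set
$y_n:=u-\sum_{j<n}g_j(u)y_j$. If $\|g_n\|$ is large enough, then
$\|y_n\|\le2^{-n}$.

Let $Y$ be the space described by $(g_n)$, with the norm
$\|\cdot\|+\sup_n|g_n|$. Then $(y_n)$ is a cube, and both $C$ and $(x_n)$ are
bounded in $Y$. In particular, $B_Y$ is not relatively weakly compact in $X$,
and Theorem \ref{negA} applies.
\end{proof}

Taking $C=\{0\}$, we see that all these relaxations can fail in every
nonreflexive Banach space. For comparison, \cite[Example 3]{CHL} gives a gap for
$(\PP^{**})$ in nonreflexive dual spaces, with a continuous supremum.

The obstruction found in Section \ref{s4} also produces a gap.

\begin{prop}\label{negB}
If $C\subset X$ is $\ell_1$-minorized, there is a standard linear program with
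$f\le0$ on $C$, $\aff(\dom f)=X$, and $v(\Pinf)=v(\Ptwo)=-\infty<v(\PP)$.
\end{prop}

\begin{proof}
Take $Q:X\to\ell_1$ onto and a summable sequence $\eta_k>0$ with
$(Qx)_k\ge-\eta_k$ on $C$. Define
\[
f_0(x):=\sum_k(Qx)_k,\qquad f_k(x):=-\frac{(Qx)_k}{\eta_k}-1,\qquad k\ge1 .
\]
Then $f(0)=-1$, $f\le0$ on $C$, and $v(\PP)=-\sum_k\eta_k$. The domain of $f$
contains the cone $\{x:Qx\ge0\}$, whose affine hull is $X$. By the open mapping
theorem, there is a bounded sequence $(x_n)$ with $Qx_n=e_n$. Let $z$ be a
$w^{**}$-cluster point of it. For every $t\in\R$ we have $tx_n\in V$,
$f_k(tz)=-1$ for $k\ge1$, and $f_0(tz)=t$. Now apply \eqref{tail}.
\end{proof}

For this program $v(\Pone)=v(\PP)$, by Theorem \ref{posB} applied to
$\{x\in B_X:Qx\ge0\}$ and Lemma \ref{values}. So replacing $\dom f^{**}$ by its
closure can change the relaxed value from the exact one to $-\infty$.

\begin{rem}\label{nogo}
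These gaps cannot be removed by choosing another limit function in place of
$f_\infty$. Suppose that a rule assigns to each system of constraints a
$w^{**}$-closed set containing its feasible points, and that this set does not
change when finitely many constraints are deleted. Then the set contains
$\wcl{V}$. Adding it to $(\PP^{**})$ leaves the value $-\infty$ in all the
programs of this section.
\end{rem}

The last example shows that $Y$-regularity cannot be omitted from Theorem
\ref{posA}, even if $X=c_0$ and $\aff(\dom f)=Y$ is a Hilbert space.

\begin{exam}\label{both}
For $x\in c_0$ put $\xi_k(x):=2^k(x_{k+1}-x_k)$, so that
$x_k=-\sum_{j\ge k}2^{-j}\xi_j(x)$. The space $Y:=\{x\in c_0:\xi(x)\in\ell_2\}$,
with the norm $\|\xi(x)\|_2$, is a Hilbert space densely embedded in $c_0$.
Minimize $-x_1$ subject to
\[
-2^k\xi_k(x)-1\le0\quad(k\ge1),\qquad\sum_k\alpha_k\xi_k(x)-1\le0,
\]
where $\alpha$ runs over the finitely supported, nonnegative, rational vectors
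of $B_{\ell_2}$. The origin is a Slater point, and
$v(\PP)=-\sum_k4^{-k}=-1/3$. A point $x$ belongs to $\dom f$ exactly when
$\xi(x)^+\in\ell_2$ and $\inf_k2^k\xi_k(x)>-\infty$. Hence $\aff(\dom f)=Y$.

For $t>0$, the point $t(e_1+\dots+e_n)$ violates at most one constraint. These
points $w^{**}$-converge to $(t,t,\dots)$, at which every $\xi_k$ vanishes. By
\eqref{tail}, $v(\Pinf)=-\infty$.
\end{exam}

\section{Relationship with the geometry of Banach spaces}\label{s6}

The sufficient conditions and the constructions match, and we obtain the
characterizations announced in the introduction.

\begin{theo}\label{mainA}
Let $Y\hookrightarrow X$ be countably described. The following are equivalent.
\begin{itemize}
\item[(i)] $v(\Pinf)=v(\PP)$ for every standard program with $Y$-regular $f$.
\item[(ii)] No standard linear program with $\dom f=Y$ and $f|_Y$ Lipschitz for
$\|\cdot\|_Y$ satisfies \eqref{gap}.
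\item[(iii)] The closure of $Y$ in $X$ is reflexive, or $Y$ has no cube.
\end{itemize}
The same holds with $(\Ptwo)$ in place of $(\Pinf)$. It holds with $(\Pone)$ if
the first alternative in (iii) is replaced by the relative weak compactness of
$B_Y$ in $X$. If $X$ contains no copy of $\ell_\infty$, for instance if $X$ is
separable, then $Y$ has no cube exactly when it contains no copy of
$\ell_\infty$.
\end{theo}

\begin{proof}
For each of the three relaxations, (i) clearly implies (ii), and (ii) implies
(iii) by Theorem \ref{negA}. Theorem \ref{posA}, Proposition \ref{wc} and Lemma
\ref{values} show that (iii) implies (i). The last assertion is Lemma
\ref{cube}.
\end{proof}

\begin{exam}
In $X=L_1[0,1]$, statement (i) holds for the separable spaces $Y=L_p[0,1]$,
$1\le p<\infty$, and fails for $Y=L_\infty[0,1]$. In $X=C[0,1]$, it holds for
the Sobolev spaces $W^{1,p}(0,1)$, $1<p<\infty$, and fails for the H\"older
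spaces $C^{0,\alpha}[0,1]$, $0<\alpha\le1$. A cube in $C^{0,\alpha}[0,1]$ is
given by the tent functions of height $2^{-n\alpha}$ on $[2^{-n},2^{-n+1}]$. In
all these cases $Y$ is dense and $B_Y$ is closed in $X$.
\end{exam}

\begin{theo}\label{mainB}
Let $X$ be nonreflexive, and let $C\subset X$ be nonempty, closed, bounded and
convex. The following are equivalent.
\begin{itemize}
\item[(i)] $v(\Pinf)=v(\PP)$ for every standard program with $\sup_Cf<\infty$.
\item[(ii)] No standard linear program with $\sup_Cf<\infty$ satisfies
\eqref{gap}.
\item[(iii)] The span of $C$ has finite codimension, and $C$ is not
$\ell_1$-minorized.
\end{itemize}
The same holds with $(\Ptwo)$ in place of $(\Pinf)$. It holds with $(\Pone)$ if
the second requirement in (iii) is deleted.
\end{theo}

\begin{proof}
Clearly (i) implies (ii). Corollary \ref{thin} and Proposition \ref{negB} show
that (ii) implies (iii). Corollary \ref{codim} and Lemma \ref{values} show that
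(iii) implies (i).
\end{proof}

\begin{cor}\label{ell1}
For a Banach space $X$, the following are equivalent.
\begin{itemize}
\item[(i)] $\varphi=f^{**}$ whenever $f_k\in\Gamma_0(X)$, $k\ge1$, and
$\aff(\dom f)=X$.
\item[(ii)] $v(\Pinf)=v(\PP)$ for every standard program with $\aff(\dom f)=X$.
\item[(iii)] $X$ contains no complemented copy of $\ell_1$.
\end{itemize}
\end{cor}

\begin{proof}
Lemma \ref{values} shows that (i) implies (ii). If (iii) fails, then $\{0\}$ is
$\ell_1$-minorized, and (ii) fails by Proposition \ref{negB}. Assume (iii), let
$f$ be as in (i), and fix $x_0\in\dom f$. The set
$C:=[f\le f(x_0)+1]\cap(x_0+B_X)$ contains an initial part of every segment from
$x_0$ to a point of $\dom f$. So $\aff C=X$. By (iii), $C$ is not
$\ell_1$-minorized, and Theorem \ref{posB} gives (i).
\end{proof}

\section{Conclusions}\label{s7}

The statements below concern standard programs, that is, Slater programs with
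countably many constraints and finite continuous convex data.

\begin{enumerate}
\item The continuity of $f$ required in \cite{CHL} may be measured in the norm
of any $Y\hookrightarrow X$ that contains $\dom f$ and has no copy of
$\ell_\infty$.

\item The restriction on $Y$ is necessary when $X$ is separable and
nonreflexive, $Y$ is dense, and $B_Y$ is closed in $X$. For countably described
$Y$ with nonreflexive closure in an arbitrary $X$, the exact obstruction is a
cube.

\item In a nonreflexive space, an upper bound for $f$ on a closed bounded convex
set guarantees a zero gap exactly when the set has a span of finite codimension
and is not $\ell_1$-minorized. The condition $\aff(\dom f)=X$ suffices exactly
in the spaces with no complemented copy of $\ell_1$.

\item The relaxations $(\Pinf)$ and $(\Ptwo)$ obey the same criteria. The
relaxation $(\Pone)$ is exact under weaker ones, but it too can fail in every
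nonreflexive Banach space.

\item Each failure already occurs for a linear program, with an infinite gap.
By Remark \ref{nogo}, it is not repaired by adding to $(\PP^{**})$ any valid
$w^{**}$-closed constraint that depends only on the tail of the system.
\end{enumerate}

\end{document}
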